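# One Timescale Is Not Enough: The Exact Rate of Alternating SGD on Convex Nested Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sun and Yin showed that alternating SGD (ALSET), with its two stepsizes in a fixed ratio, finds stationary points of stochastic nested problems as fast as SGD does for non-nested ones. We ask whether it also matches the $K^{-1/2}$ rate of SGD in function value when the nested objective is convex. It does not, even when the lower-level solution map is linear. For upper- and lower-level stepsizes $\alpha,\beta$ with a small ratio $r=\alpha/\beta$, we prove that the worst-case error after $K$ iterations is of order
$$\frac1{\alpha K}+\beta+\alpha^{1-\Theta(r)} .$$
Every fixed ratio therefore loses a power of $K$. A nearly logarithmic separation of the timescales removes this polynomial loss, and the best constant stepsizes give exactly $\Theta\big(\sqrt{\log K/(K\log\log K)}\big)$. This improves the $K^{-1/4}$ guarantee known for alternating SGD. For min-max problems it needs only the smoothness assumed by Chen, Sun and Yin. For compositional and bilevel problems it needs one more derivative.

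## 1 Introduction

Many learning problems optimize a quantity that depends on the solution of a second problem. We consider the stochastic nested problem
$$\min_{x\in X}\ F(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d'}}g(x,y),\tag{1}$$
where $X\subset\mathbb R^d$ is convex and compact, $g$ is strongly convex in $y$, and derivatives are observed with noise. Taking $g=-f$ gives min-max problems. Taking $g=\frac12\|y-h(x)\|^2$ gives compositional problems.

The simplest method for (1) takes one stochastic step in each variable in turn:
$$y^{k+1}=y^k-\beta h_g^k,\qquad x^{k+1}=\Pi_X\big(x^k-\alpha h_f^k\big).\tag{2}$$
Here $h_g^k$ estimates $\nabla_yg(x^k,y^k)$, and $h_f^k$ estimates $\nabla F(x^k)$ using $y^{k+1}$ in place of $y^*(x^k)$.

Early analyses required the ratio $r:=\alpha/\beta$ to be polynomially small in $K$ [2, 3]. Chen, Sun and Yin [1] named the unconstrained method ALSET and used the smoothness of $y^*$ to show that a constant ratio suffices. Their average squared gradient norm is $O(K^{-1/2})$, as for SGD.

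SGD has a second classical guarantee: on a convex objective its error in function value is $O(\frac1{\alpha K}+\alpha)$ [4]. The **main goal** of this paper is to determine whether a single timescale also recovers this guarantee, and if not, how far apart the timescales must be.

### 1.1 Main results

**C1) A single timescale loses a power of $K$.** We construct a smooth convex problem, with a quadratic lower level and linear $y^*$, on which ALSET stalls at error $\alpha^{1-r/40}/40$. No averaging of the iterates helps. For any fixed $r\le1$, the rate is at best $K^{-1/2+r/160}$.

**C2) This is the only additional loss.** We prove the upper bound $O(\frac1{\alpha K}+\beta+\alpha^{1-Cr})$. The first two terms are also necessary.

**C3) The optimal tuning.** The best rate over constant stepsizes is $\Theta\big(\sqrt{\log K/(K\log\log K)}\big)$. It is attained with $\beta/\alpha$ of order $\log K/\log\log K$.

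| Method | Ratio $\alpha/\beta$ | Error for convex $F$ |
|---|---|---|
| SCGD [2] (compositional) | $K^{-1/4}$ | $O(K^{-1/4})$ |
| TTSA [3] (bilevel) | $K^{-1/4}$ | $O(K^{-1/4})$ |
| ALSET, this paper | small constant $r$ | $K^{-1/2+\Theta(r)}$ |
| ALSET, this paper | $\Theta(\log\log K/\log K)$ | $\Theta\big(\sqrt{\log K/(K\log\log K)}\big)$ |
| SGD with exact $y^*$ [4] | none | $O(K^{-1/2})$ |

*Table 1. Rates of alternating SGD. The first two rows assume less smoothness and fewer noise moments than we do.*

### 1.2 Other related works

**Convex nested optimization.** An extrapolated version of SCGD attains $K^{-2/7}$ [2]. The double-loop method of [5] uses $O(\epsilon^{-4})$ lower-level samples. With smooth sample functions, variance reduction gives $O(\epsilon^{-2})$ for compositional problems [6]. Our bounds concern the plain update (2) and do not limit other algorithms.

**Coupled stochastic approximation.** Single-timescale guarantees are known for stationarity and for strongly monotone upper levels [7], even without smoothness of $y^*$ [8]. Local linearity improves two-timescale rates in the strongly monotone case [9, 10]. For nonexpansive upper levels, [11] identifies a barrier at exponent $1/4$ and passes it by bias correction. We know of no earlier result on convex nested problems in which the exponent depends on the ratio $\alpha/\beta$.

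**Techniques.** Rewriting the lower-level error through increments of $y$ is classical [12, 13]. Our tracking lemma combines the frozen target of [8] with the noise filtering of [14]. Using a past iterate as the comparison point comes from [15], and the dyadic refinement of a line integral goes back to Young [16]. The lower bound uses noise in fresh coordinates, as in [17]. It realizes a rotating orbit through the squared distance to a convex hull, as [18] does for the heavy-ball method. What is new is an amplification across dyadic timescales, which we bound from above and show to occur.

**Organization.** Section 2 states the results and outlines the proofs. Section 3 treats min-max and compositional problems. The appendices contain the complete proofs.

## 2 Exact Analysis of Alternating SGD on Convex Problems

### 2.1 Preliminaries

Norms are Euclidean for vectors and operator norms for matrices. Let $x^*$ minimize $F$ on $X$, and put $F^*=F(x^*)$. Let $\mathcal F_k$ be the history up to $(x^k,y^k)$, and let $\mathcal F_k'$ also contain $y^{k+1}$.

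The upper level follows a surrogate $\overline\nabla f$ satisfying $\overline\nabla f(x,y^*(x))=\nabla F(x)$. For general bilevel problems,
$$\overline\nabla f=\nabla_xf-\nabla^2_{xy}g\,[\nabla_{yy}^2g]^{-1}\nabla_yf .\tag{3}$$

**Assumption 1 (Lower level).** The function $g(x,\cdot)$ is $\mu$-strongly convex. Both $\nabla_yg$ and $\nabla^2_{yy}g$ are $L$-Lipschitz on $X\times\mathbb R^{d'}$.

**Assumption 2 (Upper level).** $F$ is convex and $\|\nabla F\|\le L$ on $X$. The Jacobian $\nabla_y\overline\nabla f$ is bounded by $L$ and is $L$-Lipschitz on $X\times\mathbb R^{d'}$. The diameter of $X$ and $\|y^0-y^*(x^0)\|$ are at most $D$.

**Assumption 3 (Stochastic directions).** Given $\mathcal F_k$, the vector $h_g^k$ has mean $\nabla_yg(x^k,y^k)$ and fourth central moment at most $\sigma^4$. Given $\mathcal F'_k$, the vector $h_f^k$ has variance at most $\sigma^2$ and mean within $\beta$ of $\overline\nabla f(x^k,y^{k+1})$.

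For (3), the Jacobian condition holds if $f,\nabla f,\nabla^2f$ and $\nabla g,\nabla^2g,\nabla^3g$ are Lipschitz. This is one more derivative than in [1], and is the order of smoothness used in [19].

If independent sampled Hessians satisfy $\mu I\preceq H_i\preceq LI$, the inverse in (3) can be estimated by
$$\frac1L\sum_{n=0}^{N-1}\prod_{i=1}^n(I-H_i/L).$$
This estimator has norm at most $1/\mu$ and bias at most $(1-\mu/L)^N/\mu$. Hence $N=O(\log(1/\beta))$ meets the bias condition.

Throughout, $C$ denotes a constant depending only on $(\mu,L,D,\sigma)$. Its value may change between occurrences. We write
$$e^k=y^k-y^*(x^k),\qquad \delta_k=\mathbb E[F(x^k)-F^*]+\mathbb E\|e^k\|^2 .$$

### 2.2 Main results: The price of a fixed stepsize ratio

Let $\bar x$ be the average of $x^k$ over $\lfloor K/2\rfloor\le k<K$.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, there is $r_0\in(0,1]$, depending only on $(\mu,L,D,\sigma)$, with the following property. If $\beta\le\min\{1,\frac1{2L}\}$ and $r=\alpha/\beta\le r_0$, then for every $K\geq 1$,
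$$\mathbb E F(\bar x)-F^*\ \le\ \frac1{\lceil K/2\rceil}\sum_{k=\lfloor K/2\rfloor}^{K-1}\delta_k\ \le\ C\Big(\frac1{\alpha K}+\beta+\alpha^{1-Cr}\Big).$$

**Theorem 2 (Lower bound).** Let $K\ge1$ and $\alpha,\beta\in(0,1]$. There is a bilevel problem of dimension $O(K)$, with $h_f^k$ unbiased for (3), that satisfies Assumptions 1–3 with $\mu=\sigma=1$ and $L=D=4$. Its objective $F$ is $1$-smooth, $g$ is quadratic and $y^*$ is linear. Almost surely, every $x$ in the convex hull of $x^0,\dots,x^K$ satisfies
$$F(x)-F^*\ \ge\ \frac1{40}\max\Big\{\min\Big\{1,\frac1{\alpha K}\Big\},\ \beta,\ \alpha^{1-\min\{r,1\}/40}\Big\}.$$

Fix $\mu\le1$, $\sigma\ge1$ and $L,D\ge4$. Let $R_K(\alpha,\beta)$ be the supremum of $\mathbb EF(\bar x)-F^*$ over all problems, in all dimensions, satisfying Assumptions 1–3.

**Corollary 3 (Exact rate).** As $K\to\infty$, with stepsizes ranging over $(0,1]$:

1. For fixed $r\in(0,r_0]$, the quantity $\inf_{\alpha/\beta=r}R_K(\alpha,\beta)$ is $\Omega(K^{-1/2+r/160})$ and $O(K^{-1/2+Cr})$.
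2. With both stepsizes free,
$$\inf_{\alpha,\beta}R_K(\alpha,\beta)=\Theta\left(\sqrt{\frac{\log K}{K\log\log K}}\right).$$

**Discussion of Theorem 2.** In the instance giving the third term, $F$ is coercive and the projection is never active. The loss therefore also occurs for the unconstrained update of [1]. That instance has $\|\nabla F(x^k)\|^2=O(\alpha)$ at every step, in agreement with the stationarity guarantee of [1]. Its lower-level Hessian is the identity, and we take the inverse in (3) to be exact.

The theorem concerns constant stepsizes. It uses high dimension and state-dependent noise, both of which the standard assumptions allow. We do not know whether the loss persists under additive noise.

### 2.3 Proof sketch

We first give the intuition. Put
$$H(x)=\nabla_{yy}^2g(x,y^*(x)),\qquad A(x)=\nabla_y\overline\nabla f(x,y^*(x)).$$
Because $y$ trails its target, a slow displacement $\Delta x$ per iteration roughly obeys
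$$\big(I-rAH^{-1}\nabla y^*\big)\Delta x\approx-\alpha\,(\nabla F+\text{noise}).\tag{4}$$
A nonsymmetric matrix here turns each step by an angle of order $r$. Such a step still decreases $F$, so the stationarity analysis is unaffected. The squared distance to $x^*$, however, changes by $r$ times an area swept out by the path, and every dyadic timescale contributes to this area.

To make this precise, fix a window $I=\{k_0,\dots,k_1-1\}$ of length $M$, and put $\delta=\delta_{k_0}$. While working with this window, *freeze* $x^k,y^k,\mathcal F_k$ at their time-$k_0$ values for $k<k_0$, and at their time-$k_1$ values for $k>k_1$. Define
$$d(n)^2=\sum_{k\in\mathbb Z}\mathbb E\|x^{k+n}-x^k\|^2,\qquad q(n)=\frac{d(n)^2}{n},\qquad Z=\sum_{k\in I}\mathbb E\|e^k\|^2 .$$
Thus $q(n)$ is the quadratic variation of the path at scale $n$. Sums over $m$ always run over powers of two. The next three lemmas assume the hypotheses of Theorem 1.

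The first lemma separates the lower-level error into noise and lag.

**Lemma 1 (Error of the lower level).** For $k\in I$ we have $\|e^k\|\le N^k+\Lambda^k$, where
$$\mathbb E(N^k)^4\le C\beta^2,\qquad\sum_{k\in I}\mathbb E(\Lambda^k)^2\le C(\delta/\beta+r^2\beta M).$$
In particular, $Z\le C(\beta M+\delta/\beta)$.

The linear part of the bias of $h_f^k$ sums to a line integral against the increments of $y$. The second lemma splits this integral by scale.

**Lemma 2 (Line integrals).** Let $W=A(H^{-1}-\beta I)$ and $\omega_k(x)=W(x)^\top(x-z_k)$, where $z_k\in X$ is $\mathcal F_k$-measurable. If $n$ is a power of two, then
$$\frac1n\sum_{k\in\mathbb Z}\sum_{j=k}^{k+n-1}\mathbb E\big\langle\omega_k(x^j)-\omega_k(x^k),\,y^{j+1}-y^j\big\rangle\le C\sum_{m<n}a(m),$$
where
$$a(m)=\frac1m\sum_{j\in\mathbb Z}\mathbb E\Big[\|x^j-x^{j-m}\|\,\big\|\mathbb E[y^{j+m}-y^j\mid\mathcal F_j]\big\|\Big].$$

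At large scales $a(m)$ is essentially at most $Cq(m)$. Convexity then gives a recursion of the form $q(n)\lesssim\alpha^2M+r\sum_{m<n}q(m)$. Each doubling of the scale costs a factor $1+Cr$, which produces the exponent in the next lemma.

**Lemma 3 (Progress over a window).** For all $k_0\ge0$ and $1\le M\le4/(\alpha\beta)$,
$$\alpha\sum_{k=k_0}^{k_0+M-1}\delta_k\le C\big(1+\alpha^{2-Cr}M\big)+\tfrac16\alpha M\delta_{k_0}.$$

Theorem 1 follows by applying Lemma 3 to successive windows. For Theorem 2, we prescribe an orbit that rotates at a continuum of frequencies, with a power-law spectrum chosen to realize this growth. We then fit a smooth convex function to the orbit.

## 3 Applications to Stochastic Min-Max and Compositional Problems

In this section $F$ is convex, and the sampled quantities are independent and unbiased with bounded fourth central moments.

### 3.1 Stochastic min-max problems

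Here $g=-f$ and $\overline\nabla f=\nabla_xf$, so (2) is alternating stochastic gradient descent ascent.

**Proposition 4.** Suppose $f$ is strongly concave in $y$, and $\nabla f$ and $\nabla^2f$ are Lipschitz. With suitable constant stepsizes, (2) achieves $\mathbb EF(\bar x)-F^*\le\epsilon$ using
$$O\left(\epsilon^{-2}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
samples.

*Proof.* The Jacobian $\nabla_y\overline\nabla f=\nabla^2_{xy}f$ is bounded and Lipschitz, and $\nabla F$ is bounded on $X$. Assumptions 1–3 hold, so Corollary 3 applies. ∎

Only $F=\max_yf(\cdot,y)$ has to be convex. The individual functions $f(\cdot,y)$ may be nonconvex, so convex-concave theory does not apply.

### 3.2 Stochastic compositional problems

Here $F=f\circ h$, $\nabla_yg=y-h(x)$ and $\overline\nabla f=\nabla h(x)^\top\nabla f(y)$, so (2) is SCGD.

**Proposition 5.** If $h,\nabla h,f,\nabla f$ and $\nabla^2f$ are Lipschitz, the conclusion of Proposition 4 holds.

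*Proof.* We have $\nabla_{yy}^2g=I$, and $\nabla_y\overline\nabla f=\nabla h(x)^\top\nabla^2f(y)$ is bounded and Lipschitz. The product of independent samples of $\nabla h$ and $\nabla f$ is unbiased with bounded variance. Apply Corollary 3. ∎

In both special cases, the matrix in (4) is symmetric. The instance in Theorem 2 relies on its being nonsymmetric. Whether a fixed ratio suffices in these two cases, up to logarithms, remains open.

## Appendix A. Proof of the upper bound

### A.1 Auxiliary lemmas

By Assumption 1, $y^*$ is Lipschitz. Hence $H^{-1}$, $A$ and $W$ are bounded and Lipschitz on $X$. Also, $y\mapsto y-\beta\nabla_yg(x,y)$ is a $(1-\mu\beta)$-contraction with fixed point $y^*(x)$. Define the bias
$$b^j=\mathbb E[h_f^j\mid\mathcal F_j]-\nabla F(x^j).$$

**Lemma 4.** We have $\delta_j\le C$, $\mathbb E\|h_f^j\|^2\le C$ and $\|b^j\|\le C(\|e^j\|+\beta)$. Moreover,
$$\alpha b^j=-rW(x^j)\,\mathbb E[y^{j+1}-y^j\mid\mathcal F_j]+\alpha\rho^j,\qquad\|\rho^j\|\le C(\|e^j\|^2+\beta).\tag{5}$$

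*Proof.* Let $\hat y=y^*(x^0)$. Each of the above contractions moves $\hat y$ by at most $C\beta$. Therefore
$$\mathbb E\|y^{j+1}-\hat y\|^2\le(1-\mu\beta)\mathbb E\|y^j-\hat y\|^2+C\beta,$$
which gives $\delta_j\le C$. The next two bounds follow from
$$\|\overline\nabla f(x^j,y^{j+1})-\nabla F(x^j)\|\le L\|e^j-\beta h_g^j\|.$$

Taylor expansion in $y$ around $y^*(x^j)$ gives
$$b^j=A(x^j)\big(e^j-\beta\nabla_yg(x^j,y^j)\big)+O(\|e^j\|^2+\beta),$$
$$e^j=H(x^j)^{-1}\nabla_yg(x^j,y^j)+O(\|e^j\|^2).$$
Since $\beta\nabla_yg(x^j,y^j)=-\mathbb E[y^{j+1}-y^j\mid\mathcal F_j]$, these imply (5). ∎

For an $\mathcal F_j$-measurable $z\in X$, convexity and nonexpansiveness of the projection give
$$\mathbb E\|x^{j+1}-z\|^2\le\mathbb E\|x^j-z\|^2+2\alpha\mathbb E[F(z)-F(x^j)]-2\alpha\mathbb E\langle b^j,x^j-z\rangle+C\alpha^2.\tag{6}$$

**Lemma 5.** For every window and every integer $n\ge1$,
$$d(n)^2\le\alpha n^2\delta+C\alpha^2nM-2\alpha\sum_{l=0}^{n-1}\sum_{j\in I}\mathbb E\langle b^j,x^j-x^{j-l}\rangle.\tag{7}$$

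*Proof.* Take $z=x^k$ in (6). Sum over $j\in[k,k+n)\cap I$, then over $k\in\mathbb Z$, and put $l=j-k$. It remains to show that
$$\sum_{j\in I}\mathbb E[F(x^{j-l})-F(x^j)]\le l\delta .$$
Subtract $F^*$ from every value. At most $l$ of the indices $j-l$ precede $k_0$, and each contributes at most $\delta$. The others form a sub-sum of $\sum_{j\in I}\mathbb E[F(x^j)-F^*]$, whose terms are nonnegative. ∎

### A.2 Proof of Lemma 1

Filter the lower-level noise by setting $U^{k_0}=0$ and
$$U^{j+1}=(1-\beta)U^j-\beta\big(h_g^j-\nabla_yg(x^j,y^j)\big).$$
Burkholder's inequality gives $\mathbb E\|U^j\|^4\le C\beta^2$. The sequence $\tilde y^j=y^j-U^j$ satisfies
$$\tilde y^{j+1}=\tilde y^j-\beta\nabla_yg(x^j,y^j)+\beta U^j.$$
Fix $k\in I$ and compare this recursion with the contraction at $x^k$. For $k_0\le j<k$, on every sample path,
$$\|\tilde y^{j+1}-y^*(x^k)\|\le(1-\mu\beta)\|\tilde y^j-y^*(x^k)\|+C\beta\big(\|U^j\|+\|x^j-x^k\|\big).$$
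Unrolling gives $\|e^k\|\le N^k+\Lambda^k$, with
$$N^k=\|U^k\|+C\beta\sum_{j=k_0}^{k-1}(1-\mu\beta)^{k-1-j}\|U^j\|,$$
$$\Lambda^k=(1-\mu\beta)^{k-k_0}\|e^{k_0}\|+C\beta\sum_{l\ge1}(1-\mu\beta)^{l-1}\|x^k-x^{k-l}\|.$$
The frozen terms $l>k-k_0$ account for $\|y^*(x^{k_0})-y^*(x^k)\|$. Minkowski's inequality gives the bound on $N^k$.

Next, use $\|b^j\|\le C(\|e^j\|+\beta)$ and Cauchy–Schwarz in (7):
$$d(n)^2\le\alpha n^2\delta+C\alpha^2nM+C\alpha n\big(\sqrt Z+\beta\sqrt M\big)\max_{l\le n}d(l).$$
The right side increases with $n$, so it also bounds $\max_{l\le n}d(l)^2$. Solving the resulting quadratic inequality gives
$$d(n)\le C\Big(n\sqrt{\alpha\delta}+\alpha\sqrt{nM}+\alpha n\big(\sqrt Z+\beta\sqrt M\big)\Big).$$
Write $\|\Lambda\|^2=\sum_{k\in I}\mathbb E(\Lambda^k)^2$. By Minkowski's inequality,
$$\|\Lambda\|\le C\sqrt{\delta/\beta}+C\beta\sum_{l\ge1}(1-\mu\beta)^{l-1}d(l)\le C\Big(\sqrt{\delta/\beta}+r\sqrt{\beta M}+r\sqrt Z\Big).$$
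Finally, $\sqrt Z\le C\sqrt{\beta M}+\|\Lambda\|$. For small $r_0$, the term $Cr\|\Lambda\|$ can be absorbed on the left. ∎

### A.3 Proof of Lemma 2

Consider the Riemann sums
$$\mathcal R_k(m)=\sum_{i=0}^{n/m-1}\big\langle\omega_k(x^{k+im}),\,y^{k+(i+1)m}-y^{k+im}\big\rangle .$$
The inner sum in the lemma is $\mathbb E[\mathcal R_k(1)-\mathcal R_k(n)]$. Consecutive meshes differ by
$$\mathcal R_k(m)-\mathcal R_k(2m)=\sum_{j=k+m,\,k+3m,\,\dots,\,k+n-m}\big\langle\omega_k(x^j)-\omega_k(x^{j-m}),\,y^{j+m}-y^j\big\rangle .$$
The first factor is $\mathcal F_j$-measurable and has norm at most $C\|x^j-x^{j-m}\|$. In expectation we may therefore replace the second factor by its conditional mean given $\mathcal F_j$. Each $j$ occurs for $n/(2m)$ values of $k$. Summing over $k$ and over $m<n$ proves the lemma. ∎

### A.4 Proof of Lemma 3

**Step 1: Choosing the endpoint.** If $\alpha M<1$, the claim follows from $\delta_k\le C$. Otherwise $\beta M\ge1$. Lemma 1, applied to a window of length $2M$, provides $k_1\in[k_0+M,k_0+2M)$ with
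$$\mathbb E\|e^{k_1}\|^2\le C(\beta+\delta).\tag{8}$$
We work with the window ending at this $k_1$ and rename its length $M$. Then $\alpha M\ge1$ and $\alpha\beta M\le8$. It suffices to prove the claim with $1/12$ in place of $1/6$.

**Step 2: A recursion over scales.** Insert (5) into (7), with $n$ a power of two, and divide by $n$. Lemma 2 with $z_k=x^k$ bounds the linear part by $Cr\sum_{m<n}a(m)$.

For the remainder, we have $\|\rho^j\|\le C\big((N^j)^2+\beta+(\Lambda^j)^2\big)$. Apply Cauchy–Schwarz to the first two terms and the diameter bound to the third:
$$\alpha\sum_{j\in I}\mathbb E\big[\|\rho^j\|\,\|x^j-x^{j-l}\|\big]\le C\alpha\beta\sqrt M\,d(l)+C(r\delta+\alpha^2M).$$
The function $d$ is subadditive. Expanding $l<n$ in binary gives $d(l)\le\sum_{m<n}\sqrt{mq(m)}$. Since $\alpha\beta M\le8$, we obtain
$$q(n)\le\alpha n\delta+B(n),\qquad B(n):=C(\alpha^2M+r\delta)+C\sum_{m<n}\Big(ra(m)+\sqrt{mq(m)/M}\Big).\tag{9}$$

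**Step 3: Bounding $a(m)$.** By Cauchy–Schwarz, $a(m)\le\sqrt{q(m)}\,Y(m)$, where
$$Y(m)^2=\frac1m\sum_j\mathbb E\big\|\mathbb E[y^{j+m}-y^j\mid\mathcal F_j]\big\|^2 .$$
The mean increment of $y$ at time $i\in I$ has norm at most $L\beta\|e^i\|$, so
$$Y(m)^2\le C\beta^2mZ.$$
Alternatively, write $y^j=y^*(x^j)+e^j$. Only $k_0-m<j<k_1$ contributes, and each frozen endpoint occurs at most $2m$ times. With (8), this gives
$$Y(m)^2\le C\big(q(m)+Z/m+\delta+\beta\big).$$
Use the first bound when $\beta m<1$ and the second otherwise. Setting $\pi_m=\min\{\beta m,1/(\beta m)\}^{1/2}$, we get
$$a(m)\le C\pi_m\sqrt{\beta Zq(m)}+C\mathbf 1_{\beta m\ge1}\big(q(m)+\delta+\beta\big).$$

**Step 4: Solving the recursion.** Let $\theta\in(0,1]$, to be fixed below, and suppose $r\le\theta^4$. The constants in this step do not depend on $\theta$. Lemma 1 gives $r^2\beta Z\le C(\alpha^2M+r\delta)$. By (9) and Young's inequality,
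$$B(2m)\le(1+c_m)B(m)+c_m\alpha m\delta+s_m,$$
where
$$c_m=C\Big(r\mathbf 1_{\beta m\ge1}+\theta\pi_m+\theta\sqrt{m/M}\Big),$$
$$s_m=\frac C\theta\Big(\pi_m(\alpha^2M+r\delta)+\sqrt{m/M}\Big)+Cr\mathbf 1_{\beta m\ge1}(\delta+\beta).$$

Let $n_*$ be the power of two in $[M,2M)$. Over $m<n_*$, both $\sum\pi_m$ and $\sum\sqrt{m/M}$ are bounded by absolute constants. Hence $c_m\le C\theta$, and for some constant $C_1$,
$$\prod_{m\le m'<n_*}(1+c_{m'})\le C\min\{\beta M,\,M/m\}^{C_1r}.$$
Require $C_1r_0\le1/4$. Unrolling the recursion gives
$$B(n_*)\le\frac C\theta(\beta M)^{C_1r}(\alpha^2M+r\delta)+C\sum_{m<n_*}\Big(\frac Mm\Big)^{1/4}\Big(\theta\alpha m\delta+\frac1\theta\sqrt{\frac mM}+r\mathbf 1_{\beta m\ge1}(\delta+\beta)\Big).$$
The three geometric sums are at most $C\theta\alpha M\delta$, $C/\theta$ and $Cr\sqrt{\beta M}(\delta+\beta)$, respectively. We also have
$$\beta M\le8/\alpha,\qquad r\sqrt{\beta M}=\sqrt{r\alpha M}\le\theta^2\alpha M.$$
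It follows that
$$B(n_*)\le\frac C\theta\big(1+\alpha^{2-C_1r}M\big)+C\theta\alpha M\delta.\tag{10}$$

**Step 5: Comparing with the minimizer.** Sum (6) over $I$ with $z=x^*$, and use (5). With $\omega(x)=W(x)^\top(x-x^*)$,
$$2\alpha\sum_{j\in I}\mathbb E[F(x^j)-F^*]\le D^2+C\alpha^2M+C\alpha(Z+\beta M)+2r\sum_{j\in I}\mathbb E\langle\omega(x^j),y^{j+1}-y^j\rangle .$$
Write the last sum as $\frac1{n_*}\sum_{k\in\mathbb Z}\sum_{j=k}^{k+n_*-1}$ and apply Lemma 2 with $z_k=x^*$. This leaves the terms $\frac1{n_*}\mathbb E\langle\omega(x^k),y^{k+n_*}-y^k\rangle$. Fewer than $2n_*$ of them are nonzero, and each is at most $C/n_*$.

Lemma 1 also gives $\alpha(Z+\beta M)\le C$. Thus
$$\alpha\sum_{j\in I}\delta_j\le C+CB(n_*).$$
Insert (10), and fix $\theta$ so that the coefficient of $\alpha M\delta$ is at most $1/12$. Finally, require $r_0\le\theta^4$. ∎

### A.5 Proof of Theorem 1

Partition the nonnegative integers into consecutive intervals $I_0,I_1,\dots$ of lengths
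$$M_i=\min\{2^i,\lceil1/(\alpha\beta)\rceil\},$$
and put $S_i=\alpha\sum_{k\in I_i}\delta_k$.

For $i\ge1$, choose $k_0\in I_{i-1}$ minimizing $\delta_k$, so that $\alpha M_{i-1}\delta_{k_0}\le S_{i-1}$. The window from $k_0$ to the end of $I_i$ has length at most $\min\{3M_{i-1},2M_i\}\le4/(\alpha\beta)$. Lemma 3 gives
$$S_i\le C\big(1+\alpha^{2-Cr}M_i\big)+\tfrac12S_{i-1}.$$
Since $S_0\le C$ and $M_i$ is nondecreasing, induction yields $S_i\le2C(1+\alpha^{2-Cr}M_i)$.

There are $O(1+\alpha\beta K)$ intervals meeting $[\lfloor K/2\rfloor,K)$, and their total length is $O(K)$. Summing over them and dividing by $\alpha\lceil K/2\rceil$ proves the second inequality of the theorem. The first is Jensen's inequality. ∎

## Appendix B. Proof of the lower bound

We give one instance for each term in Theorem 2. In each, $X$ is the ball of radius $2$ about the origin, and $\xi^0,\xi^1,\dots$ are independent uniform signs.

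### B.1 The first two terms

Let $x\in\mathbb R$, $x^0=0$ and $g=\frac12\|y\|^2$. Then $y^*\equiv0$ and $\overline\nabla f=\nabla_xf$.

For the first term, take $f=\varepsilon x$ with $\varepsilon=\min\{1,1/(\alpha K)\}$, $y^0=0$ and no noise. The iterates stay in $[-1,0]$, where the error is at least $\varepsilon$.

For the second term, let $y\in\mathbb R^2$ and $\|y^0\|^2=\beta/(2-\beta)$. Put
$$\chi(y)=\sqrt{1+\|y\|^2}-1,\qquad\varepsilon=\chi(y^0)\ge\beta/5,\qquad f(x,y)=x\,(\varepsilon-\chi(y)).$$
Let $h_f^k$ be exact. Let the noise in $h_g^k$ be $\xi^k$ times a unit vector orthogonal to $y^k$. Then $\|y^{k+1}\|^2=(1-\beta)^2\|y^k\|^2+\beta^2$, so $\|y^k\|$ is constant. Hence $h_f^k=0$ and $x^k=0$ for every $k$. Since $F(x)=\varepsilon x$, the error is at least $2\beta/5$.

If $\beta>1/2$, this also exceeds the third term. We assume $\beta\le1/2$ from now on.

### B.2 A rotating orbit

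Set
$$\lambda=\frac{\alpha}{2(\alpha+\beta)}\in\Big[\frac{\min\{r,1\}}4,\frac12\Big],\qquad\gamma=\frac\lambda5,\qquad\eta=\frac1{100}.$$
For $s\in[\sqrt\alpha,1]$, define
$$\tau(s)=e^{i\alpha s},\qquad\hat s=\frac2\alpha\sin\frac{\alpha s}2\in[s/2,s],\qquad d\nu(s)=\frac{\eta\alpha\,s^{-1-\gamma}}{\hat s}\,ds .$$
Regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space, with $\langle\phi,\psi\rangle=\operatorname{Re}\int\phi\bar\psi\,d\nu$. Define the vectors
$$v^k=\tau^k,\qquad y^k=\frac{\beta\tau^k}{\tau-1+\beta},\qquad G^k=-(1+i\lambda)\frac{\tau-1}{\alpha}\tau^k=(\lambda-i)\,\hat s\,e^{i\alpha s(k+1/2)} .$$
Let $A$ be multiplication by
$$-i\lambda\,\frac{\tau-1+\beta}{\alpha(1-\beta)}.$$
Since $\beta\le|\tau-1+\beta|\le\alpha+\beta$, we have $\|A\|\le1$ and $\|y^k\|\le\|v^k\|$. Also $\|v^k\|^2\le2\eta\alpha^{(1-\gamma)/2}\le2\eta$.

Direct calculation gives $y^{k+1}-v^k=-(1-\beta)(\tau-1)\tau^k/(\tau-1+\beta)$ and
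$$y^{k+1}=y^k-\beta(y^k-v^k),\qquad v^{k+1}=v^k-\alpha\big(G^k+A(y^{k+1}-v^k)\big).\tag{11}$$
Now replace $\mathcal H$ by the real span of $v^k,y^k,G^k$ for $k\le K+1$, and replace $A$ by its compression to that span. This preserves (11) for $k\le K$ and makes the dimension $O(K)$.

**Lemma 6.** Put $\Delta_{kl}=\min\{1,\alpha|k-l|\}$. Then
$$\big\langle G^k,(v^l-G^l)-(v^k-G^k)\big\rangle\le8\eta\alpha\Delta_{kl},\qquad\langle G^k,v^k-G^k\rangle\ge5\eta\alpha^{1-\gamma/2}-7\eta\alpha .$$

*Proof.* We have $\langle G^k,v^l\rangle=\eta\alpha\,\Phi\big(\alpha(k-l+\frac12)\big)$, where
$$\Phi(t)=\int_{\sqrt\alpha}^1(\sin st+\lambda\cos st)\,s^{-1-\gamma}\,ds.$$
Since $\gamma\le1/10$ and $\lambda\le1/2$, we have $|\Phi'|\le2$. Since $\sin\varphi\ge\lambda(1-\cos\varphi)$ on $[0,\frac12]$,
$$\Phi(\alpha/2)\ge\Phi(0)=5(\alpha^{-\gamma/2}-1).$$

We claim that, for every real $t$,
$$\Phi(t)-\Phi(0)=\int_{\sqrt\alpha}^1\big(\sin st+\lambda\cos st-\lambda\big)s^{-1-\gamma}\,ds\le5 .\tag{12}$$
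For $|t|\le1$ this follows from the derivative bound. For $|t|>1$, split the integral at $s_1=\max\{\sqrt\alpha,1/|t|\}$.

- The interval $[\sqrt\alpha,s_1]$ has positive length only if $s_1=1/|t|$. There the integrand is at most $|t|s^{-\gamma}$, so the contribution is at most $2s_1^{-\gamma}$.
- On $[s_1,1]$, the second mean value theorem bounds the trigonometric part by $2\sqrt{1+\lambda^2}\,s_1^{-1-\gamma}/|t|\le3s_1^{-\gamma}$.
- On $[s_1,1]$, the term $-\lambda$ contributes $-(\lambda/\gamma)(s_1^{-\gamma}-1)=5-5s_1^{-\gamma}$.

Adding the three contributions proves (12). Together with the derivative bound, it gives
$$\langle G^k,v^l-v^k\rangle\le5\eta\alpha\Delta_{kl}.$$
Finally,
$$\langle G^k,G^k-G^l\rangle=\eta\alpha(1+\lambda^2)\int_{\sqrt\alpha}^1\hat s\,\big(1-\cos(\alpha s(k-l))\big)s^{-1-\gamma}\,ds\le3\eta\alpha\Delta_{kl},$$
and similarly $\|G^k\|^2\le2\eta\alpha$. Both claims follow. ∎

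### B.3 Fitting a convex function to the orbit

Lemma 6 shows that the orbit violates convexity by only $O(\alpha)$, while $\langle G^k,v^k\rangle$ can be polynomially larger. We use the upper-level noise to compensate for the violation.

**The noise coordinates.** Let $E_{-1},E_0,\dots,E_K$ be an orthonormal basis of $\mathbb R^{K+2}$, and let $R^2=\alpha/(1-\alpha/4)$. Define
$$w^0=RE_{-1},\qquad w^{k+1}=(1-\alpha/2)w^k-\alpha\xi^kE_k.\tag{13}$$
Then $\|w^k\|=R$ for every $k$. Let $\tilde w$ be generated by any sign sequence. If $l\ge k$, the projection of $\tilde w^l$ onto the span of $E_{-1},\dots,E_{k-1}$ has norm $(1-\alpha/2)^{l-k}R$. By symmetry, $\langle w^k,\tilde w^l\rangle\le(1-\alpha/2)^{|k-l|}R^2$ for all $k,l$. Hence
$$\tfrac14\langle w^k,\tilde w^l-w^k\rangle\le-\tfrac{R^2}4\big(1-e^{-\alpha|k-l|/2}\big)\le-\tfrac{\alpha}{12}\Delta_{kl}.\tag{14}$$

**The objective.** Write $x=(u,v,w)\in\mathbb R\times\mathcal H\times\mathbb R^{K+2}$, and set
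$$\Gamma=\frac{\alpha^{1-\gamma/2}}{40},\qquad x^k=(0,v^k,w^k),\qquad p^k=\Big(\Gamma,\ v^k-G^k,\ \frac{w^k}2\Big),\qquad p^*=(-1,0,0).$$
Let $\mathcal P$ be the convex hull of $p^*$ and of all points $p^k$, over $0\le k\le K$ and all sign sequences. Define
$$F(x)=\Gamma u+\tfrac12\operatorname{dist}(x,\mathcal P)^2,$$
$$f(x,y)=F(x)+\langle v,A(y-v)\rangle,\qquad g(x,y)=\tfrac12\|y-v\|^2 .$$
The function $F$ is convex, coercive and $1$-smooth, with $\|\nabla F\|\le4$ on $X$. We have $y^*(x)=v$ and $f(x,y^*(x))=F(x)$. The surrogate (3) is
$$\overline\nabla f(x,y)=\nabla F(x)+\big(0,\,A(y-v),\,0\big).$$
Thus Assumptions 1 and 2 hold.

**The gradients on the orbit.** We have $x^k-p^k=(-\Gamma,G^k,w^k/2)$. For any generating point $\tilde p^l$, Lemma 6 and (14) give
$$\langle x^k-p^k,\tilde p^l-p^k\rangle\le\big(8\eta-\tfrac1{12}\big)\alpha\Delta_{kl}\le0 .$$
For the remaining generating point,
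$$\begin{aligned}\langle x^k-p^k,p^*-p^k\rangle&=\Gamma(1+\Gamma)-\langle G^k,v^k-G^k\rangle-R^2/4\\&\le2\Gamma-5\eta\alpha^{1-\gamma/2}+\big(7\eta-\tfrac14\big)\alpha\le0 .\end{aligned}$$
So $p^k$ is the projection of $x^k$ onto $\mathcal P$, and
$$\nabla F(x^k)=(0,\,G^k,\,w^k/2).\tag{15}$$

**The run.** Let $h_g^k$ be exact. At an orbit point $x^k$, let the upper-level oracle add $\xi^k(0,0,E_k)$ to $\overline\nabla f$. Elsewhere it adds no noise. This rule depends only on the query and a fresh sign, because $k$ is determined by the support of $w^k$. Assumption 3 holds with $\sigma=1$.

Start from $(x^0,y^0)$. By (11), (13) and (15), the update (2) produces exactly $(x^k,y^k)$ for every $k\le K$. The projection is inactive, since $\|x^k\|^2\le2\eta+4/3<4$.

Every point in the convex hull of the iterates has $u=0$, and hence $F\ge0$. On the other hand, $F^*\le F(p^*)=-\Gamma$. The error is therefore at least $\Gamma$. Since $\gamma/2\ge\min\{r,1\}/40$, Theorem 2 follows. ∎

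## Appendix C. Proof of Corollary 3

**Fixed ratio.** For the upper bound, take $\alpha=K^{-1/2}$ in Theorem 1. For the lower bound, put $c=r/40$. For every $\alpha$,
$$\max\Big\{\min\Big\{1,\frac1{\alpha K}\Big\},\ \alpha^{1-c}\Big\}\ge K^{-(1-c)/(2-c)}\ge K^{-1/2+c/4},$$
and Theorem 2 applies.

**Optimal ratio.** Let $\ell_K=\log K/\log\log K$, and let $K$ be large.

For the upper bound, let $C$ be the constant in Theorem 1, and choose
$$r=\frac1{2C\ell_K},\qquad\alpha=\sqrt{r/K},\qquad\beta=\frac1{\sqrt{rK}}.$$
Then $\alpha^{-Cr}\le K^{Cr}=\sqrt{\log K}\le1/r$. Each of the three terms in Theorem 1 is at most $1/\sqrt{rK}=O(\sqrt{\ell_K/K})$.

For the lower bound, if $\alpha\ge K^{-1/3}$, the third term in Theorem 2 suffices. Suppose $\alpha<K^{-1/3}$. If $r\le120/\ell_K$, then $\beta\ge\alpha\ell_K/120$. Otherwise,
$$\alpha^{1-\min\{r,1\}/40}\ge\alpha K^{1/\ell_K}=\alpha\log K.$$
In both cases Theorem 2 gives
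$$R_K(\alpha,\beta)\ge\frac1{40}\max\Big\{\min\Big\{1,\frac1{\alpha K}\Big\},\ \frac{\alpha\ell_K}{120}\Big\}\ge\frac1{40}\sqrt{\frac{\ell_K}{120K}} .\qquad∎$$
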